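\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax rates for simultaneous deconvolution\\ in random design with gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous deconvolution on the $d$-dimensional torus when the random design of each channel occupies only part of the domain. Order the channels by their degrees of ill-posedness $\nu_1\le\nu_2\le\cdots$, and let $\nu^*$ be the degree of the channel at which the accumulated volume of the design supports passes one. For all kernels, the minimax $L^2$-risk over a Besov ball is at least the larger of the dense rate with degree $\nu^*$ and the sparse rate with degree $\nu_1$. Apart from a critical case, this bound is attained for arbitrary moduli and almost all phases of the Fourier coefficients of the kernels: up to a constant when the Besov index satisfies $p\ge2$, and up to logarithms in general. The positions of the supports do not affect the rate. The whole function is recovered at a polynomial rate even if all channels are sampled in the same small set. If the volumes add up to less than one, the function is almost surely not identifiable. For classical kernels, such as gamma kernels, the rate is instead decided by which supports cover the domain.\\

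{\bf AMS (2020) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Suppose that a real function $f$ on the torus $\TT^d=\mathbb R^d/\ZZ^d$ is to be recovered from the data
\begin{equation}\label{model}
y_{li}=q_l(t_{li})+\sigma_l(t_{li})\varepsilon_i^{(l)},\qquad q_l=g_l*f,\qquad l=1,\dots,{\bf r},\quad i=1,\dots,N.
\end{equation}
The number of channels ${\bf r}$ is fixed and the kernels $g_l$ are known. The design points $t_{li}$ of channel $l$ have a known density $h_l$, the errors $\varepsilon^{(l)}_i$ are standard Gaussian, and all these variables are independent. Each $h_l$ may vanish on most of the torus.

Such gaps arise when an instrument has a limited field of view. A LiDAR unit may be partly occluded, and the sensor of a lensless camera records a cropped part of the convolution of the scene with an irregular pattern (Antipa et al.~(2018)). The question is what several incomplete channels can achieve together.

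Wavelet deconvolution goes back to Donoho~(1995); see also Johnstone et al.~(2004). Systems of convolution equations are surveyed in Casey and Walnut~(1994). Their statistical theory under regular design was developed by De Canditiis and Pensky~(2006), Pensky and Sapatinas~(2009), and Kulik, Sapatinas and Wishart~(2015), among others.

Benhaddou~(2026) introduced model \eqref{model}, for $d=1$, with a different design density in each channel. All densities there are bounded away from zero. Under independent errors the minimax rate is then the rate of the least blurred channel alone. Densities with isolated zeros were treated by Antoniadis, Pensky and Sapatinas~(2014) in regression, and by Pensky~(2013) in deconvolution with one channel. If the design of a single channel misses an open set, that channel does not identify $f$. We know of no minimax theory for several channels of this kind.

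Our aim is to provide one. Call the volume of the support of $h_l$ the {\it coverage} of channel $l$, and add up the coverages, starting from the least blurred channel. The channel at which the sum passes one gives a lower bound for the dense rate, valid for all kernels. The main result is that almost every choice of Fourier phases attains this bound, wherever the supports lie. The sparse rate is governed by a different channel, namely the least blurred one, however small its coverage.

For example, take $d=1$, a Sobolev ball of order $s$, and three kernels with generic phases and degrees of ill-posedness $1$, $2$ and $3$. Let all three designs be uniform on the same interval $[0,a]$. The minimax risk for estimating $f$ {\it on the whole circle} has exact order
\[
N^{-\frac{2s}{2s+5}}\ \text{ if }\ \tfrac12<a<1,\qquad
N^{-\frac{2s}{2s+7}}\ \text{ if }\ \tfrac13<a<\tfrac12,\qquad
1\ \text{ if }\ a<\tfrac13 .
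\]

\section{Wavelet Representation from Partial Observations}

Write $e_m(t)=e^{2\pi i m\cdot t}$ and $\tilde u(m)=\int u e_{-m}$ for $m\in\ZZ^d$. Distances in $\ZZ^d$ and $\TT^d$ are measured in the maximum norm $|\cdot|$, and $\br m=1+|m|$. For $S\subset\TT^d$, $|S|$ is its volume and $S^\delta$ its closed $\delta$-neighborhood. The symbol $\|\cdot\|$ denotes the $L^2$- or $\ell^2$-norm. The letters $c,C$ denote positive constants that do not depend on $N$ or $f$.

Let $\psi_\omega$, $\omega=(j,k)$, $j\ge0$, be the periodized tensor-product Meyer basis, with the constant function included in level $0$. Then $f=\sum_\omega\beta_\omega\psi_\omega$ with $\beta_\omega=\int f\psi_\omega$. Level $j$ has of order $2^{jd}$ elements, and
\begin{equation}\label{meyer}
|\tilde\psi_\omega(m)|\le\|\psi_\omega\|_1\le C2^{-jd/2},\qquad
\tilde\psi_\omega(m)=0\ \text{ unless }\ \lfloor 2^j/3\rfloor\le|m|\le2^{j+1}.
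\end{equation}
Let $F_l$ be the closed support of the $l$-th design distribution. Let $O_l\subset F_l$ be the open set of points near which $h_l$ is bounded away from zero. We use the following conditions.

\medskip\noindent
{\bf Assumption A.1.} The densities $h_l$ are bounded, and $|F_l|=|O_l|$.

\smallskip\noindent
{\bf Assumption A.2.} The functions $\sigma_l$ are bounded and bounded away from zero.

\smallskip\noindent
{\bf Assumption A.3.} The kernels are real distributions. For some $K$ and $0<\nu_1\le\dots\le\nu_{\bf r}$,
\[
K^{-1}\br m^{-\nu_l}\le|\tilde g_l(m)|\le K\br m^{-\nu_l},\qquad m\in\ZZ^d .
\]
{\bf Assumption A.4} (generic phases). The moduli $|\tilde g_l(m)|$ and the values $\tilde g_l(0)$ are fixed. The phases $\arg\tilde g_l(m)$, one for each $l$ and each pair $\{m,-m\}$ with $m\ne0$, are independent and have uniformly bounded densities.

\begin{remark}\rm
Assumption A.4 only gives a meaning to ``almost every kernel''. The phases are drawn once and are known, and all risks are computed for fixed kernels. The phases may be uniform. They may also be obtained from any given kernels by adding independent perturbations uniform on $[-\epsilon,\epsilon]$, with $\epsilon>0$ arbitrarily small.
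\end{remark}

To estimate $\beta_\omega$ without bias from channels $1,\dots,l_0$, we need functions $U^{(l)}_\omega$ with
\begin{equation}\label{bezout}
\sum_{l\le l_0}\int U_\omega^{(l)}\,(g_l*f)=\beta_\omega\quad\text{for all }f\in L^2,\qquad \operatorname{supp}U^{(l)}_\omega\subset O_l .
\end{equation}
Without the support constraint this equation is solved one frequency at a time. The constraint couples the frequencies, so we work with blocks of them. Given compact sets $S_l\subset O_l$, define
\begin{equation}\label{kappa}
\kappa^2(n,L)=\min\Big\{\sum_{l\le l_0}\br n^{2\nu_l}\|g_l*u\|^2_{L^2(S_l)}:\ \|u\|=1,\ \ \tilde u(m)=0\text{ for }|m-n|>L\Big\}.
\end{equation}
Call channels $1,\dots,l_0$ {\it stable} if there are nonempty compact sets $S_l\subset O_l$ with the following property. For all $\theta>0$ and $L_0\ge1$, there exist $n_0\ge1$ and integers $L_n\ge L_0$, $|n|\ge n_0$, such that
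\begin{equation}\label{stable}
\kappa(n,L_n)\ge e^{-\theta L_n},\qquad \sum_{n_0\le|n|\le M}e^{L_n}=O(M^d)\quad\text{as }M\to\infty .
\end{equation}

\begin{lemma}\label{lem:generic}
Under A.3 and A.4, the following holds with probability one. Channels $1,\dots,l_0$ are stable for all nonempty open sets $O_l$ such that $|O_1|+\dots+|O_{l_0}|>1$.
\end{lemma}

\begin{lemma}\label{lem:bezout}
Let A.3 hold, let channels $1,\dots,l_0$ be stable, and put $\nu=\nu_{l_0}$. Then \eqref{bezout} has real continuous solutions, supported in compact subsets of the $O_l$ that do not depend on $\omega$, with
\begin{equation}\label{Ubound}
\|U_\omega^{(l)}\|\le C2^{j\nu},\qquad\|U_\omega^{(l)}\|_\infty\le C2^{j(\nu+d/2)} .
\end{equation}
\end{lemma}

\begin{remark}\rm
One cannot replace \eqref{stable} by a uniform bound $\kappa\ge c$. Suppose that the phases are uniform, $|\tilde g_l(m)|=\br m^{-\nu_l}$, and every design has a gap. Every finite pattern of phases occurs approximately in infinitely many blocks. On some blocks each $g_l$ therefore acts almost as a multiple of a translation that moves one fixed modulated bump into the gap of channel $l$. Hence $\inf\kappa(n,L)=0$. Lemma \ref{lem:generic} says that such blocks are very rare.
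\end{remark}

\section{Estimation algorithm}

Let channels $1,\dots,l_0$ be stable and let $\nu=\nu_{l_0}$. By \eqref{bezout},
\[
\widehat\beta_\omega=\frac1N\sum_{i=1}^N\sum_{l\le l_0}\frac{y_{li}\,U_\omega^{(l)}(t_{li})}{h_l(t_{li})}
\]
is unbiased for $\beta_\omega$. Let $s$ be the smoothness index of the Besov ball $B^s_{p,q}(A)$ defined in Section 4. Let $j_0$, $J$ and $J'$ be the largest integers with
\[
2^{j_0(2s+2\nu+d)}\le N,\qquad 2^{J(2\nu+d)}\le N,\qquad 2^{J'(2\nu_1+d)}\le N .
\]
The first estimator uses hard thresholding:
\begin{equation}\label{fhat}
\widehat f=\sum_{j\le J}\sum_k\widehat\beta_\omega\,\II\big(|\widehat\beta_\omega|>\lambda(j)\big)\psi_\omega,\qquad\lambda(j)=\rho\,2^{j\nu}\sqrt{\tau_j/N},
\end{equation}
where $\rho\ge1$ is a large constant. The choice $\tau_j=\ln N$ does not involve $s$. The choice $\tau_j=1+(j-j_0)_+$, due to Delyon and Juditsky~(1996), uses $s$ and removes the logarithmic loss.

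For spatially inhomogeneous functions, more can be extracted from the first channel. Given a nonnegative $\chi\in C_c^\infty(O_1)$ and a real trigonometric polynomial $v$, put
\[
V[v]=\chi\sum_m\br m^{2\nu_1}\tilde g_1(m)\tilde v(m)e_m,\qquad \MM(u,v)=\int(g_1*u)\,V[v] .
\]
The statistic $\widehat\MM_\omega=N^{-1}\sum_iy_{1i}V[\psi_\omega](t_{1i})/h_1(t_{1i})$ is unbiased for $\MM(f,\psi_\omega)$. The next lemma shows that these quantities control functions with small $L^1$-norm.

\begin{lemma}\label{lem:sparse}
Under A.3, $|\MM(u,v)|\le C\|u\|\|v\|$. If A.4 also holds, then with probability one every nonempty open set $O_1$ supports a function $\chi$ for which there are $c,C,n_1$ such that
\begin{equation}\label{coercive}
\MM(u,u)\ge c\|u\|^2-Cj^8\|u\|_1^2
\end{equation}
for all large $j$ and all real $u$ with frequencies in $n_1\le|m|\le2^{j+1}$.
\end{lemma}

Fix this $\chi$, take $\tau_j=\ln N$, and put $\mu(j)=\rho\,2^{j\nu_1}\sqrt{\ln N/N}$. The second estimator $f^\sharp$ is the function $u\in B^s_{p,q}(A)$ of least $L^2$-norm that satisfies
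\begin{equation}\label{fsharp}
\Big|\int u\psi_\omega-\widehat\beta_\omega\Big|\le\lambda(j)\quad(j\le j_0),\qquad
\big|\MM(u,\psi_\omega)-\widehat\MM_\omega\big|\le\mu(j)\quad(j_0<j\le J').
\end{equation}
If there is no such function, set $f^\sharp=0$. The second group of constraints is modeled on the Dantzig selector of Cand\`es and Tao~(2007).

\begin{lemma}\label{lem:dev}
Let A.1--A.3 hold, and let $\max_l\|q_l\|_\infty\le C$. There is $c_0>0$ such that, for $\rho\ge1$, $1\le\tau_j\le2\ln N$ and $j\le J$,
\[
\EE|\widehat\beta_\omega-\beta_\omega|^4\le C\,2^{4j\nu}N^{-2},\qquad
\Pr\big(|\widehat\beta_\omega-\beta_\omega|>\lambda(j)/2\big)\le2e^{-c_0\rho\tau_j}.
\]
For $j\le J'$, one also has $\Pr\big(|\widehat\MM_\omega-\MM(f,\psi_\omega)|>\mu(j)\big)\le2N^{-c_0\rho}$.
\end{lemma}

\section{Asymptotic Properties of the Wavelet Estimators}

For $1\le p,q\le\infty$, put
\[
p^*=\frac1p-\frac12,\qquad s^*=s-dp^*,\qquad s'=\min(s,s^*),\qquad p'=\min(p,2).
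\]
{\bf Assumption A.5.} For some $A>0$ and $s\ge\max(d/p,d/2)$, the function $f$ lies in
\[
B^s_{p,q}(A)=\Big\{f:\ \Big\|\big(2^{js^*}\|(\beta_{jk})_k\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}\le A\Big\}.
\]
On this ball,
\begin{equation}\label{level}
\|(\beta_{jk})_k\|_{\ell^2}\le\|(\beta_{jk})_k\|_{\ell^{p'}}\le C2^{-js'} .
\end{equation}
Since $s'\ge d/2$ and $\nu_l>0$, the Fourier series of the $q_l$ converge absolutely and $\|q_l\|_\infty\le C$. The minimax risk and the rates that describe it are
\[
\RR_N=\inf_{\bar f}\sup_{f\in B^s_{p,q}(A)}\EE\|\bar f-f\|^2,\qquad
R_N(\nu,\nu')=N^{-\frac{2s}{2s+2\nu+d}}\vee\Big(\frac{\ln N}{N}\Big)^{\frac{2s^*}{2s^*+2\nu'}},
\]
where $\bar f$ ranges over all estimators. If $\sum_l|O_l|\ge1$, define
\begin{equation}\label{pivot}
l^*=\min\{l:\ |O_1|+\dots+|O_l|\ge1\},\qquad\nu^*=\nu_{l^*} .
\end{equation}
Such a design is {\it noncritical} if $|O_1|+\dots+|O_{l^*}|>1$ or $O_1=\TT^d$. All bounds below are for large $N$.

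\begin{theorem}\label{th:lower}
Let A.1--A.3 and A.5 hold. Whatever the phases of the kernels,
\[
\RR_N\ge c\begin{cases}R_N(\nu^*,\nu_1),&\text{if }\ \sum_l|O_l|\ge1,\\[2pt] (\ln N)^{-2s},&\text{if }\ \sum_l|O_l|<1.\end{cases}
\]
\end{theorem}

The main result is the following converse.

\begin{theorem}\label{th:main}
Let A.3 and A.4 hold. For almost all kernels, the following statements hold simultaneously for all designs, scale functions and Besov balls satisfying A.1, A.2 and A.5. The estimators are built with $l_0=l^*$ and $\rho$ large enough.
\begin{enumerate}
\item[(i)] If the design is noncritical and $s>p^*(2\nu^*+d)$, which is always the case for $p\ge2$, then
\[
\RR_N\asymp N^{-\frac{2s}{2s+2\nu^*+d}} .
\]
This rate is attained by $\widehat f$ with $\tau_j=1+(j-j_0)_+$. With $\tau_j=\ln N$, the maximal risk of $\widehat f$ is at most $C(\ln N/N)^{2s/(2s+2\nu^*+d)}$.
\item[(ii)] If the design is noncritical and $s\le p^*(2\nu^*+d)$, then
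\[
c\,R_N(\nu^*,\nu_1)\le\RR_N\le\sup_{f\in B^s_{p,q}(A)}\EE\|f^\sharp-f\|^2\le C(\ln N)^8R_N(\nu^*,\nu_1).
\]
\item[(iii)] If $\sum_l|O_l|<1$, there is a nonzero real $f_0\in C^\infty(\TT^d)$ such that $g_l*f_0=0$ on $F_l$ for every $l$. Consequently $\RR_N\asymp1$.
\end{enumerate}
\end{theorem}

The two phases of the rate are governed by different channels. The elbow between them lies at
\[
s=\frac{d\,p^*(2\nu^*+d)}{d+2(\nu^*-\nu_1)},
\]
which reduces to the familiar value $p^*(2\nu_1+d)$ when $\nu^*=\nu_1$.

Theorem \ref{th:main} does not hold for all phases. Call a kernel {\it classical} if it is infinitely differentiable away from the origin and $\tilde g(n+m)/\tilde g(n)\to1$ as $|n|\to\infty$ for each fixed $m$. Periodized gamma, Laplace and Mat\'ern kernels are classical.

\begin{theorem}\label{th:classical}
Let A.1--A.3 and A.5 hold, and let the kernels be classical. Let $l^\circ$ be the least index with $F_1\cup\dots\cup F_{l^\circ}=\TT^d$, and put $\nu^\circ=\nu_{l^\circ}$. If $O_1\cup\dots\cup O_{l^\circ}=\TT^d$, then
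\[
c\,R_N(\nu^\circ,\nu^\circ)\le\RR_N\le C(\ln N)^2R_N(\nu^\circ,\nu^\circ),
\]
and the factor $(\ln N)^2$ can be dropped when $s>p^*(2\nu^\circ+d)$. If $\bigcup_lF_l\ne\TT^d$, then $N^a\RR_N\to\infty$ for every $a>0$.
\end{theorem}

\begin{remark}\rm
For complete designs the rates depend on the kernels only through the moduli of their Fourier coefficients. With gaps this is no longer true. An arbitrarily small perturbation of the phases replaces the union of the supports in Theorem \ref{th:classical} by the sum of their volumes in Theorem \ref{th:main}. By Theorem \ref{th:lower}, no deliberate choice of phases gives a better exponent. The constants in Theorem \ref{th:main} depend on the kernels and may be large for small perturbations.
\end{remark}

\section{Discussion}

We have found the minimax exponent in model \eqref{model} for generic kernels and designs with gaps, together with a sharp threshold for identifiability. The results compare with earlier work as follows.

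\smallskip\noindent
1. If $O_1=\TT^d$, then $\nu^*=\nu_1$. For $d=1$ this is the rate of De Canditiis and Pensky~(2006) and, under independent errors, of Benhaddou~(2026). In that case the other channels can be discarded without changing the rate. In the example of Section 1 with $1/3<a<1/2$, discarding any one channel destroys identifiability.

\smallskip\noindent
2. The dimension count behind Theorem \ref{th:lower} is in the spirit of the necessary density conditions of Landau~(1967) and their multichannel version in Venkataramani and Bresler~(2004). The main work here is the converse: for generic phases this count is the only obstruction, for all supports at once and for unequal degrees of ill-posedness.

\smallskip\noindent
3. Random convolution was proposed for compressed sensing by Romberg~(2009). Krahmer, Mendelson and Rauhut~(2014) proved that sparse vectors are recovered from any fixed, sufficiently large set of outputs of a random convolution. Lemma \ref{lem:sparse} is a result of that type, and it rests on an inequality of Rudelson and Vershynin~(2008). Sparse recovery does not give the threshold \eqref{pivot} or the dense rate. These come from Lemmas \ref{lem:generic} and \ref{lem:bezout}, which assume no sparsity.

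\smallskip\noindent
4. Several questions remain open. For critical designs the coverages alone cannot determine the rate, since with one channel it may depend on the order of an isolated zero of the density (Pensky~(2013)). We have not determined the exact logarithmic factor in Theorem \ref{th:main}(ii), and $f^\sharp$ is not adaptive. Long-memory errors are not treated.

\section{Proofs}

The lower bounds use two known results. The first follows from Theorem 2.5 of Tsybakov~(2009), and the second is due to Vaaler~(1979).

\begin{lemma}\label{lem:fano}
Let $\Theta$ be a finite set of at least three functions at mutual $L^2$-distances at least $\delta$. If the Kullback divergences between the corresponding laws are at most $\ln(\#\Theta)/16$, then the minimax quadratic risk over $\Theta$ is at least $c\delta^2$, with $c$ absolute.
\end{lemma}

\begin{lemma}\label{lem:vaaler}
The section of $[-1,1]^n$ by a $D$-dimensional linear subspace has volume at least $2^D$.
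\end{lemma}

\noindent{\bf Proof of Theorem \ref{th:lower}.} By A.1 and A.2, the Kullback divergence satisfies
\begin{equation}\label{KL}
\mathcal K(P_f,P_{f'})\le CN\sum_l\|g_l*(f-f')\|^2_{L^2(F_l)} .
\end{equation}
{\bf Sparse case.} Take $2^j\asymp(N/\ln N)^{1/(2s^*+2\nu_1)}$ and the functions $\epsilon2^{-js^*}\psi_{jk}$, with $k$ varying. Their divergences are at most $C\epsilon^2\ln N$, and the logarithm of their number is at least $c\ln N$. For small $\epsilon$, Lemma \ref{lem:fano} gives $\RR_N\ge c2^{-2js^*}$. This is the second term of $R_N(\nu^*,\nu_1)$.

\smallskip\noindent
{\bf Dense case, Step 1.} Let $\mathcal V$ be a space of real trigonometric polynomials with frequencies $|m|\le M$, where $M$ is large. We claim that $\RR_N\ge cM^{-2s}$ if
\begin{equation}\label{space}
D=\dim\mathcal V\ge cM^d,\qquad N\sum_l\|g_l*u\|^2_{L^2(F_l)}\le CM^{2s+d}\|u\|^2\quad\text{for }u\in\mathcal V .
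\end{equation}
Identify $u\in\mathcal V$ with its vector of values on the regular grid of $n=(8dM)^d$ points. This vector has Euclidean norm $\sqrt n\|u\|$. By Bernstein's inequality for trigonometric polynomials, $\|u\|_\infty$ is at most twice the maximum of $|u|$ on the grid.

A $D$-dimensional ball of radius $\sqrt D/5$ has volume at most $(\sqrt{2\pi e}/5)^D\le1$. By Lemma \ref{lem:vaaler}, a maximal $(\sqrt D/5)$-separated subset of $\mathcal V\cap[-1,1]^n$ has at least $2^D$ elements $u_i$. They satisfy $\|u_i\|_\infty\le2$ and $\|u_i-u_{i'}\|\ge c$. By \eqref{meyer}, the functions $\epsilon M^{-s}u_i$ belong to $B^s_{p,q}(A)$ for small $\epsilon$. By \eqref{KL} and \eqref{space}, their divergences are at most $C\epsilon^2M^d$. Lemma \ref{lem:fano} proves the claim.

\smallskip\noindent
{\bf Dense case, Step 2.} Let $l'=l^*-1$ if $\sum_l|O_l|\ge1$, and $l'={\bf r}$ otherwise. Then $\sum_{l\le l'}|F_l|<1$. As the $F_l$ are closed, there is $\delta\in(0,1/4)$ with
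\begin{equation}\label{room}
(1+\delta)^d\sum_{l\le l'}|F_l^{2\delta}|+\delta^d<1 .
\end{equation}
Put $L=\lceil\delta M\rceil$ and $P=2M+2L+1$, and let $\mathcal G$ be the grid of mesh $1/P$ in $\TT^d$. Let $\mathcal V$ consist of the real polynomials $u$ with frequencies in $L<|m|\le M$ such that $g_l*u=0$ on $\mathcal G\cap F_l^\delta$ for all $l\le l'$. For large $M$, $\#(\mathcal G\cap F_l^\delta)\le P^d|F_l^{2\delta}|$. Hence $\dim\mathcal V\ge cM^d$ by \eqref{room}.

Consider the kernel
\[
\Phi(t)=\prod_{a=1}^d\Big[\cos^{2L}(\pi t_a)\sum_{|k|\le M+L}e^{2\pi ikt_a}\Big].
\]
The factor $\cos^{2L}(\pi t_a)$ has degree $L$, and its Fourier coefficients sum to one. So $\tilde\Phi(m)=1$ for $|m|\le M$ and $\tilde\Phi(m)=0$ for $|m|\ge P-M$. Every polynomial $v$ with frequencies $|m|\le M$ therefore satisfies
\[
v(t)=P^{-d}\sum_{t'\in\mathcal G}v(t')\Phi(t-t'),\qquad P^{-d}\sum_{t'\in\mathcal G}|v(t')|\le\|v\| .
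\]
Moreover $|\Phi(t)|\le P^d\cos^{2L}(\pi\delta)$ for $|t|>\delta$. Taking $v=g_l*u$ with $u\in\mathcal V$, we obtain
\[
\|g_l*u\|_{L^2(F_l)}\le Ce^{-cM}\|u\|,\qquad l\le l'.
\]
If $\sum_l|O_l|\ge1$, the remaining channels satisfy $\|g_l*u\|\le CM^{-\nu^*}\|u\|$, and \eqref{space} holds with $M\asymp N^{1/(2s+2\nu^*+d)}$. Otherwise no channel remains, and \eqref{space} holds with $M=\lceil C\ln N\rceil$. $\Box$

\medskip
For Theorem \ref{th:main}(iii) we need Lemmas \ref{lem:generic} and \ref{lem:bezout} for signals with several components, so we prove them in that generality. Let $1\le b\le l_0$. Let $\gamma_1,\dots,\gamma_{l_0}$ be real row vectors of length $b$, any $b$ of which are linearly independent. Let the $O_l$ be any nonempty open sets, and allow arbitrary real exponents $\nu_l$ in A.3. For a sequence $x=(x_m)$ of columns in $\CC^b$, put
\[
Q_lx=\sum_m\tilde g_l(m)(\gamma_lx_m)e_m .
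\]
Define $\kappa(n,L)$ and stability as before, with $Q_lx$ in place of $g_l*u$ and $x$ in place of $\tilde u$. Section 2 is the case $b=1$, $\gamma_l=1$. For vectors in $\CC^b$ and for $b\times b$ matrices, $|\cdot|$ denotes the Euclidean and the operator norm.

We use the following form of Tur\'an's lemma (Nazarov~(1993), Theorem 1.4).

\begin{lemma}\label{lem:turan}
If a trigonometric polynomial $u$ on $\TT$ has $k$ nonzero coefficients and $E\subset\TT$ has positive measure, then $\sum_m|\tilde u(m)|\le(C/|E|)^{k-1}\sup_E|u|$, with $C$ absolute.
\end{lemma}

It implies that for every box $\mathcal Q\subset\TT^d$ there is $B>1$ such that
\begin{equation}\label{turan}
\|u\|_{L^2(\mathcal Q)}\ge B^{-k}\|u\|\quad\text{whenever $u$ has at most $k$ frequencies.}
\end{equation}
For $d=1$, apply the lemma to the set of points of $\mathcal Q$ where $|u|^2$ is at most twice its average over $\mathcal Q$. For general $d$, the Gram matrix of $k$ exponentials on $\mathcal Q$ is a principal submatrix of the tensor product of $d$ one-dimensional Gram matrices, each of order at most $k$.

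\medskip\noindent
{\bf Proof of Lemma \ref{lem:generic}.} The idea is that one nearly invisible signal produces many others by translation. Together they force a Gram determinant to be extremely small, and this is very unlikely.

\smallskip\noindent
{\bf Step 1: distributing the frequencies among the channels.} We assume $\sum_{l\le l_0}|O_l|>b$. Take large pairwise coprime integers $P_1,\dots,P_d$, and put
\[
P=P_1\cdots P_d,\qquad\xi_0=(1/P_1,\dots,1/P_d),\qquad\mathcal Q=\textstyle\prod_a[0,1/P_a].
\]
The cells $\mathcal Q+k\xi_0$, $k\in\ZZ/P\ZZ$, tile the torus. Let $\mathcal I_l$ index the cells contained in $O_l$, and let $T_l$ be their union. If the $P_a$ are large, all $\mathcal I_l$ are nonempty and $\sum_l\#\mathcal I_l\ge bP$. Choose $\delta$, the reciprocal of an integer, so that $S_l=T_l+[0,\delta]^d\subset O_l$. Only countably many systems $(T_l,S_l)$ arise, and it suffices to treat rational $\theta$ and large integers $L_0$. We may therefore fix all of these.

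Choose integers $0\le k_l\le\#\mathcal I_l$ with sum $bP$. Cut $1,\dots,bP$ into consecutive runs of lengths $k_l$, and let $\mathcal Z_l$ be the $l$-th run reduced modulo $P$. Each residue lies in exactly $b$ of the sets $\mathcal Z_l$. Let $\zeta=e^{2\pi i/P}$, and define $\varrho(m)\in\ZZ/P\ZZ$ by $e_m(\xi_0)=\zeta^{\varrho(m)}$. We claim that
\begin{equation}\label{riesz}
\|u\|_{L^2(T_l)}\ge c\|u\|\quad\text{if all frequencies of $u$ satisfy }\varrho(m)\in\mathcal Z_l .
\end{equation}
This is the usual argument of multicoset sampling. Write $u=\sum_{\varrho\in\mathcal Z_l}u_\varrho$ according to the value of $\varrho(m)$. Then $u(t+k\xi_0)=\sum_\varrho\zeta^{k\varrho}u_\varrho(t)$. The matrix $(\zeta^{k\varrho})$, $k\in\mathcal I_l$, $\varrho\in\mathcal Z_l$, consists of $k_l$ consecutive powers of at least $k_l$ distinct nodes, so it is injective. Integrating over $t\in\mathcal Q$ and using $\int_{\mathcal Q}|u_\varrho|^2=\|u_\varrho\|^2/P$ gives \eqref{riesz}.

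\smallskip\noindent
{\bf Step 2: Gram determinants are rarely small.} Let $1\le L\le|n|/2$ and $\Lambda=\{m:|m-n|\le L\}$. As $\Lambda$ and $-\Lambda$ are disjoint, the variables $z_{lm}=\tilde g_l(m)/|\tilde g_l(m)|$, $m\in\Lambda$, are independent. Also $c\le\br n^{\nu_l}|\tilde g_l(m)|\le C$ on $\Lambda$. Constants in Steps 2 and 3 are nonrandom and do not depend on $n$ or $L$. For $x$ supported in $\Lambda$, put
\[
\|x\|_T^2=\sum_l\br n^{2\nu_l}\|Q_lx\|^2_{L^2(T_l)},
\]
and define $\|x\|_S$ in the same way. Then $\|x\|_T\le\|x\|_S\le C\|x\|$. For $\Gamma\subset\Lambda$, let $G_\Gamma$ be the matrix of the form $\|x\|_T^2$ on sequences supported in $\Gamma$. We claim that
\begin{equation}\label{det}
\EE(\det G_\Gamma)^{-1/4}\le C^{\#\Gamma}.
\end{equation}
Let $v_{lm}$ be the function $\br n^{\nu_l}|\tilde g_l(m)|e_m$, placed in the $l$-th summand of $\bigoplus_lL^2(T_l)$. Then $G_\Gamma$ is the Gram matrix of the vectors $\sum_l\gamma_{la}z_{lm}v_{lm}$, $m\in\Gamma$, $1\le a\le b$. Hence $\det G_\Gamma=\|W\|^2$, where $W$ is their exterior product:
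\[
W=\bigwedge_{m\in\Gamma}\ \sum_{\#I=b}\det\big((\gamma_l)_{l\in I}\big)\bigwedge_{l\in I}z_{lm}v_{lm}.
\]
This is a vector-valued polynomial of degree at most one in each $z_{lm}$. Different choices of the sets $(I_m)_{m\in\Gamma}$ give different monomials. Choose $I_m=\{l:\varrho(m)\in\mathcal Z_l\}$. The summands $L^2(T_l)$ are orthogonal, so \eqref{riesz} shows that the coefficient of this monomial has norm at least $c^{\#\Gamma}$. Project $W$ onto the direction of that coefficient. We get a scalar polynomial $W_0$ with $|W_0|\le\|W\|$ and with one coefficient of modulus at least $c^{\#\Gamma}$.

For complex $w_0,w_1$, there is $\vartheta_0$ such that $|w_0+w_1e^{i\vartheta}|\ge\max(|w_0|,|w_1|)\,|\sin(\vartheta-\vartheta_0)|$ for all $\vartheta$. Since the phases have bounded densities,
\[
\EE|w_0+w_1z_{lm}|^{-1/2}\le C\min\big(|w_0|^{-1/2},|w_1|^{-1/2}\big).
\]
Integrate $|W_0|^{-1/2}$ over the $l_0\#\Gamma$ variables one at a time, each time keeping the part that contains the chosen monomial. This proves \eqref{det}.

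\smallskip\noindent
{\bf Step 3: one small singular value produces many.} We show that, for $L$ large and $L\le|n|/2$,
\begin{equation}\label{tail}
\Pr\big(\kappa(n,L)<e^{-\theta L}\big)\le e^{-cL^{3/2}} .
\end{equation}
Suppose that $x$ is supported in $\Lambda$, $\|x\|=1$ and $\|x\|_S<e^{-\theta L}$. Put $\Gamma_\alpha=\{m:|x_m|\ge e^{-\alpha}\}$. This set is nonempty for $\alpha\ge L^{3/4}$. There is $\alpha$ with
\begin{equation}\label{doubling}
L^{3/4}\le\alpha\le\theta L/3,\qquad\#\Gamma_{3\alpha}\le3^{5d}\,\#\Gamma_\alpha .
\end{equation}
Indeed, otherwise iteration along $\alpha=3^kL^{3/4}$ would give $(2L+1)^d\ge(\theta L^{1/4}/3)^{5d}$, which fails for large $L$.

Let $\Gamma=\Gamma_{3\alpha}$, and let $y$ be the restriction of $x$ to $\Gamma$. Since $\|x-y\|\le(2L+1)^{d/2}e^{-3\alpha}$, we have
\[
\|y\|\ge1/2,\qquad\|y\|_S\le e^{-2\alpha}.
\]
Each $S_l$ contains a box, and $\sum_l|\gamma_ly_m|^2\ge c|y_m|^2$. So \eqref{turan} gives $\|y\|_S\ge cB^{-\#\Gamma}$, and hence $\#\Gamma\ge c_1L^{3/4}$.

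For $\xi\in[0,\delta]^d$, put $y^\xi=(y_me_m(\xi))_m$. Then $Q_ly^\xi(t)=Q_ly(t+\xi)$, so $\|y^\xi\|_T\le\|y\|_S\le e^{-2\alpha}$. Choose $\Gamma'\subset\Gamma_\alpha$ inside one residue class modulo $\delta^{-1}\ZZ^d$, with $\#\Gamma'\ge\delta^d\#\Gamma_\alpha$. By \eqref{doubling}, $\#\Gamma'\ge c\#\Gamma$. The functions $e_m$, $m\in\Gamma'$, are orthonormal for the uniform law on $[0,\delta]^d$. For $w\in\CC^{\Gamma'}$, define
\[
y[w]=\delta^{-d}\int_{[0,\delta]^d}\Big(\sum_{m\in\Gamma'}w_me_{-m}(\xi)\Big)y^\xi\,d\xi .
\]
This sequence is supported in $\Gamma$, and $y[w]_m=w_my_m$ for $m\in\Gamma'$. Together with the Cauchy--Schwarz inequality, this gives
\[
\|y[w]\|\ge e^{-\alpha}\|w\|,\qquad\|y[w]\|_T\le e^{-2\alpha}\|w\| .
\]
So $G_\Gamma$ has at least $\#\Gamma'$ eigenvalues not exceeding $e^{-2\alpha}$. Its other eigenvalues are at most $C$. For large $L$ it follows that $\det G_\Gamma\le\exp(-c_2L^{3/4}\#\Gamma)$.

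Now take a union bound over all sets $\Gamma\subset\Lambda$. By \eqref{det} and Markov's inequality, the probability in \eqref{tail} is at most
\[
\sum_{k\ge c_1L^{3/4}}\Big[C(2L+1)^de^{-c_2L^{3/4}/4}\Big]^k\le e^{-cL^{3/2}} .
\]

\smallskip\noindent
{\bf Step 4: averaging over the blocks.} Let $\mathcal B(n,L)$ be the event in \eqref{tail}. By the Borel--Cantelli lemma, almost surely $\mathcal B(n,\lfloor|n|/2\rfloor)$ fails for all large $|n|$. For these $n$, let $L_n$ be the least $L\ge L_0$ for which $\mathcal B(n,L)$ fails. The sum in \eqref{stable} is at most $e^{L_0}(2M+1)^d+eZ_M$, where
\[
Z_M=\sum_{L\ge L_0}e^L\sum_{2L\le|n|\le M}\II\big(\mathcal B(n,L)\big).
\]
By \eqref{tail}, $\EE Z_M\le CM^d$. The events $\mathcal B(n,L)$ and $\mathcal B(n',L)$ are independent unless $|n-n'|\le2L$ or $|n+n'|\le2L$. By Minkowski's inequality,
\[
(\Var Z_M)^{1/2}\le\sum_{L\ge L_0}e^L\big(CM^dL^de^{-cL^{3/2}}\big)^{1/2}\le CM^{d/2}.
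\]
Chebyshev's inequality and the Borel--Cantelli lemma give $Z_M=O(M^d)$ almost surely along powers of two. As $Z_M$ increases with $M$, this proves \eqref{stable}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bezout}.} Take $\delta\in(0,1/6)$ with $S_l^{3\delta}\subset O_l$ for all $l$. Put $\nu=\max(0,\nu_1,\dots,\nu_{l_0})$ and $a=\nu+2d+2$. We prove the following statement for general $b$.

\smallskip\noindent
$(*)$\ {\it Let $M\ge1$ and $w(m)=1+|m|/M$. If the rows $\eta_m\in\CC^b$ satisfy $|\eta_m|\le w(m)^{-\nu-d-1}$, then there are continuous functions $u_l$, supported in $S_l^{3\delta}$, such that}
\[
\sum_l\tilde g_l(m)\tilde u_l(-m)\gamma_l=\eta_m\ \text{ for all }m,\qquad\|u_l\|\le CM^{\nu+d/2},\qquad\|u_l\|_\infty\le CM^{\nu+d}.
\]
To deduce the lemma, take $b=1$, $M=2^j$ and $\eta_m=c2^{jd/2}\tilde\psi_\omega(-m)$, rescale, and pass to real parts.

\smallskip\noindent
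{\bf Step 1: high frequencies.} Fix a smooth probability density $\phi$ supported in $|t|\le\delta/2$. For $L\ge1/\delta$, let $k=\lfloor\delta L\rfloor$. Let $\phi_L$ be the convolution of $\phi$ with $k$ copies of the uniform density on $|t|\le\delta/(2k)$. It is supported in $|t|\le\delta$, and $\tilde\phi_L(0)=1$. The $m$-th Fourier coefficient of each uniform factor has modulus at most $\min\{1,k/(\pi\delta|m|)\}$. Therefore
\begin{equation}\label{phi}
|\tilde\phi_L(m)|\le|\tilde\phi(m)|\ \text{ for all }m,\qquad|\tilde\phi_L(m)|\le e^{1-\delta L}|\tilde\phi(m)|\ \text{ for }|m|>L .
\end{equation}
Apply \eqref{stable} with $\theta=\delta/2$ and with $L_0\ge1/\delta$ to be chosen. Let $|n|\ge n_0$. For $x$ supported in $|m-n|\le L_n$, the entry $x_n$ is a linear function of $(\br n^{\nu_l}Q_lx)_l\in\bigoplus_lL^2(S_l)$ with norm at most $e^{\theta L_n}$. By the Riesz theorem, there are column-valued functions $v_{l,n}\in L^2(S_l;\CC^b)$ of norm at most $Ce^{\theta L_n}$ such that
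\[
\sum_l\br n^{\nu_l}\tilde g_l(m)\tilde v_{l,n}(-m)\gamma_l=\II(m=n)I_b\qquad\text{for }|m-n|\le L_n .
\]
The functions $u_{l,n}=\br n^{\nu_l}v_{l,n}*(\phi_{L_n}e_{-n})$ are smooth and supported in $S_l^\delta$. Define the matrices $E_{nm}$ by
\begin{equation}\label{E}
\sum_l\tilde g_l(m)\tilde u_{l,n}(-m)\gamma_l=\II(m=n)I_b+E_{nm},\qquad m\in\ZZ^d .
\end{equation}
They vanish for $|m-n|\le L_n$. For the other $m$, A.3 and \eqref{phi} give
\[
|E_{nm}|\le Ce^{-\delta L_n/2}\br{m-n}^{\max_l|\nu_l|}\,|\tilde\phi(n-m)|,
\]
with $C$ independent of $L_0$. So we can fix $L_0$ such that
\begin{equation}\label{row}
\sum_m\br{m-n}^a|E_{nm}|\le1/2 .
\end{equation}
With $X_n=e^{L_n/2}$, the first bound in \eqref{phi} also gives
\begin{equation}\label{ucoef}
|\tilde u_{l,n}(-m)|\le CX_n\br n^{\nu}\br{m-n}^{-a}.
\end{equation}

\smallskip\noindent
{\bf Step 2: low frequencies.} We first prove uniqueness, by a translation argument of the kind used by Amrein and Berthier~(1977). Suppose that $|x_m|\le C\br m^a$ and that each distribution $Q_lx$ vanishes in the interior of $S_l^{3\delta}$. Choose $\xi$ with $|\xi|\le\delta(2n_0)^{-d}$ and with $1,\xi_1,\dots,\xi_d$ rationally independent. Put
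\[
y_m=x_m\prod_{|k|<n_0}\big(e_m(\xi)-e_k(\xi)\big).
\]
Then $y_n=0$ for $|n|<n_0$. Each $Q_ly$ is a combination of translates of $Q_lx$ by at most $\delta$, so it vanishes near $S_l^\delta$. Testing against $u_{l,n}$ and using \eqref{E} gives $y_n=-\sum_mE_{nm}y_m$ for $|n|\ge n_0$. By \eqref{row} and $\br m\le\br n\br{m-n}$, the finite number $\sup_n\br n^{-a}|y_n|$ is at most half of itself. Thus $y=0$, and so $x_m=0$ for $|m|\ge n_0$. Each $Q_lx$ is now a trigonometric polynomial that vanishes on an open set. Hence $x=0$.

By the Hahn--Banach theorem, the sequences $\big(\sum_l\tilde g_l(m)\tilde u_l(-m)\gamma_l\big)_m$, with $u_l$ smooth and supported in $S_l^{3\delta}$, are therefore dense in $\ell^1$ with weight $\br m^a$. So for each of the finitely many $n$ with $|n|<n_0$, we can choose smooth $u_{l,n}$, supported in $S_l^{3\delta}$, for which \eqref{E} and \eqref{row} hold. For these $n$ put $X_n=1$. Then \eqref{ucoef} holds for all $n$, after enlarging $C$.

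\smallskip\noindent
{\bf Step 3: the exact solution.} The norm $\sup_n\sum_m\br{m-n}^a|E_{nm}|$ is submultiplicative. By \eqref{row}, the Neumann series for $H=(I+E)^{-1}$ converges in this norm, and $|H_{mn}|\le2\br{m-n}^{-a}$. Since $w(n)\le w(m)\br{m-n}$, we get $|(\eta H)_n|\le Cw(n)^{-\nu-d-1}$. Define
\[
u_l=\sum_n(\eta H)_n\,u_{l,n}.
\]
By \eqref{ucoef} and $\br n\le Mw(n)$,
\[
|\tilde u_l(-m)|\le CM^\nu\sum_nY_n\br{m-n}^{-a},\qquad Y_n=X_nw(n)^{-d-1}.
\]
Summing \eqref{stable} over $|n|\le M$ and over the shells $2^kM<|n|\le2^{k+1}M$ gives $\sum_nX_n^2w(n)^{-d-1}\le CM^d$. Hence both $\sum_nY_n$ and $\sum_nY_n^2$ are at most $CM^d$. Thus the series for $u_l$ converges uniformly, and Young's inequality gives the two bounds in $(*)$. The identity in $(*)$ is $\eta H(I+E)=\eta$. $\Box$

\medskip
For Lemma \ref{lem:sparse} we use a special case of an inequality of Rudelson and Vershynin~(2008); see Lemma 12.36 of Foucart and Rauhut~(2013). Let $\|\cdot\|_{(D)}$ denote the largest operator norm of a principal submatrix of order $D$.

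\begin{lemma}\label{lem:RV}
Let $({\bf x}_m)$ be an orthonormal basis of $\CC^n$, $n\ge2$, whose entries have modulus $n^{-1/2}$. Let $\epsilon_m$ be independent random signs. For $1\le D\le n$,
\[
\EE\Big\|\sum_m\epsilon_m{\bf x}_m{\bf x}_m^*\Big\|_{(D)}\le C\sqrt{D/n}\,\ln^2n .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:sparse}.} Put $a_m=\br m^{\nu_1}\tilde g_1(m)$, so that $K^{-1}\le|a_m|\le K$. For real $u$ and $v$,
\begin{equation}\label{Mform}
\MM(u,v)=\sum_k\tilde\chi(k)\sum_m\frac{\br{m+k}^{\nu_1}}{\br m^{\nu_1}}\,a_m\overline{a_{m+k}}\;\tilde u(m)\overline{\tilde v(m+k)} .
\end{equation}
The ratio is at most $\br k^{\nu_1}$ and $\tilde\chi$ decays rapidly. This proves the first assertion.

For the second, it suffices to treat one nonzero $\chi\ge0$ for each rational cube, so we fix $\chi$. By A.4, $\EE|a_m-\EE a_m|^2\ge c$ for $m\ne0$. Let $\epsilon>0$ be such that $\tilde\chi(0)\,\EE|a_m-\EE a_m|^2\ge5\epsilon$ for all $m\ne0$. Put
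\[
\mathcal H(u)=\sum_{|k|\le k_0}\tilde\chi(k)\sum_ma_m\overline{a_{m+k}}\;\tilde u(m)\overline{\tilde u(m+k)} .
\]
Choose $k_0$ with $K^2\sum_{|k|>k_0}|\tilde\chi(k)|\br k^{\nu_1}\le\epsilon/2$. Then choose $n_1>k_0$ so large that $|\MM(u,u)-\mathcal H(u)|\le\epsilon\|u\|^2$ whenever $u$ has no frequencies with $|m|<n_1$. This is possible because the ratio in \eqref{Mform} tends to one for each fixed $k$. For $|m|\ge n_1$ and $0<|k|\le k_0$, the variables $a_m$ and $a_{m+k}$ are independent. So for such $u$ the expected form satisfies
\begin{equation}\label{EH}
(\EE\mathcal H)(u)\ge5\epsilon\|u\|^2+\int\chi\,\Big|\sum_m(\EE a_m)\tilde u(m)e_m\Big|^2-\epsilon\|u\|^2\ge4\epsilon\|u\|^2 .
\end{equation}

Next we bound $\mathcal H-\EE\mathcal H$ on all polynomials $u$ with frequencies $|m|\le2^{j+1}$. Let $n=(2^{j+2}+1)^d$. Let ${\bf u}\in\CC^n$ be $n^{-1/2}$ times the vector of values of $u$ on the regular grid of $n$ points, and let ${\bf x}_m$ correspond to $e_m$. The map $u\mapsto{\bf u}$ is unitary, and $\tilde u(m)={\bf x}_m^*{\bf u}$.

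Fix $|k|\le k_0$. If both $|m|$ and $|m+k|$ are at most $2^{j+1}$, put $w_m=a_m\overline{a_{m+k}}-\EE(a_m\overline{a_{m+k}})$. Otherwise put $w_m=0$. The $k$-th term of $(\mathcal H-\EE\mathcal H)(u)$ equals
\[
\tilde\chi(k)\,(e_{-k}{\bf u})^*\Big(\sum_mw_m{\bf x}_m{\bf x}_m^*\Big){\bf u},
\]
where the entrywise product $e_{-k}{\bf u}$ has the same support and norm as ${\bf u}$. Each $w_m$ shares a phase variable with at most seven others. The $w_m$ can therefore be split into eight families, each consisting of independent, centered, bounded variables. Apply symmetrization and the contraction principle to each family, and then Lemma \ref{lem:RV} with $D=\lceil n/j^8\rceil$. This gives
\[
\EE\Big\|\sum_mw_m{\bf x}_m{\bf x}_m^*\Big\|_{(D)}\le Cj^{-2}.
\]
These bounds are summable in $j$, so the norms tend to zero almost surely. Thus, for large $j$, $|(\mathcal H-\EE\mathcal H)(u)|\le\epsilon\|u\|^2$ whenever ${\bf u}$ has at most $D$ nonzero entries.

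For general $u$, write ${\bf u}={\bf u}'+{\bf u}''$, where ${\bf u}'$ keeps the $D$ largest entries. By the Marcinkiewicz inequality (Zygmund~(1959), Chapter X, Section 7), applied in each variable, the average of $|u|$ over the grid is at most $C\|u\|_1$. Hence
\[
\|{\bf u}''\|\le D^{-1/2}\|{\bf u}\|_{\ell^1}\le Cj^4\|u\|_1 .
\]
The form $\mathcal H-\EE\mathcal H$ is bounded, so
\[
|(\mathcal H-\EE\mathcal H)(u)|\le\epsilon\|u\|^2+C\|u\|\|{\bf u}''\|\le2\epsilon\|u\|^2+Cj^8\|u\|_1^2 .
\]
Together with \eqref{EH}, this proves \eqref{coercive} with $c=\epsilon$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:dev}.} The difference $\widehat\beta_\omega-\beta_\omega$ is the average of $N$ independent centered variables $Z_i$. Each $h_l$ is bounded below on a compact set that supports all the $U^{(l)}_\omega$. By \eqref{Ubound} and the Gaussian moment bounds,
\[
\EE|Z_i|^k\le C^kk!\,2^{2j\nu}\,2^{j(\nu+d/2)(k-2)},\qquad k\ge2 .
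\]
The fourth moment of the average is thus at most $C2^{4j\nu}(N^{-2}+2^{jd}N^{-3})\le C2^{4j\nu}N^{-2}$. Bernstein's inequality bounds the deviation probability by
\[
2\exp\Big\{-\frac{c\rho^2\tau_j}{1+\rho\sqrt{2^{jd}\tau_j/N}}\Big\}\le2e^{-c_0\rho\tau_j},
\]
since $2^{jd}\tau_j/N\le2N^{-2\nu/(2\nu+d)}\ln N\le C$. By \eqref{meyer}, the functions $V[\psi_\omega]$ satisfy \eqref{Ubound} with $\nu_1$ in place of $\nu$. The same argument gives the last assertion. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.} Work on the event of probability one given by Lemmas \ref{lem:generic} and \ref{lem:sparse}, including the case of Lemma \ref{lem:generic} used in part (iii) below. For a noncritical design, channels $1,\dots,l^*$ are stable. This follows from Lemma \ref{lem:generic} unless $O_1=\TT^d$, in which case one takes $S_1=\TT^d$ and $L_n$ constant. The lower bounds in (i) and (ii) are given by Theorem \ref{th:lower}.

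\smallskip\noindent
{\bf Part (i).} We bound the risk of $\widehat f$ for any stable channels $1,\dots,l_0$, with $\nu=\nu_{l_0}$. Let $Z=\widehat\beta_\omega-\beta_\omega$. The error of the thresholded coefficient is at most $|Z|+\lambda(j)$. If $|\beta_\omega|\le\lambda(j)/2$, its square is also at most $\beta_\omega^2+Z^2\,\II(|Z|>\lambda(j)/2)$. Lemma \ref{lem:dev}, the Cauchy--Schwarz inequality and \eqref{level} give
\begin{equation}\label{risk}
\EE\|\widehat f-f\|^2\le C\sum_{j\le J}\sum_k\min\{\beta_{jk}^2,\lambda^2(j)\}+\frac CN\sum_{j\le J}2^{j(2\nu+d)}e^{-c_0\rho\tau_j/2}+C2^{-2Js'} .
\end{equation}
Take $c_0\rho\ge2(2\nu+d)$. For either choice of $\tau_j$, the second term is $O(N^{-2s/(2s+2\nu+d)})$. The third term is $O(N^{-2s'/(2\nu+d)})$. This is $O(R_N(\nu,\nu))$, because $s'=s$ for $p\ge2$ and $2s'=2s^*\ge d$ for $p<2$. For the first term, \eqref{level} gives
\begin{equation}\label{three}
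\sum_k\min\{\beta_{jk}^2,\lambda^2(j)\}\le C\min\big\{2^{jd}\lambda^2(j),\ 2^{-js'p'}\lambda^{2-p'}(j),\ 2^{-2js'}\big\}.
\end{equation}

Suppose that $s>p^*(2\nu+d)$. Then $R_N(\nu,\nu)=N^{-2s/(2s+2\nu+d)}$ for large $N$, and
\[
s'p'-\nu(2-p')=p'\big[s-(2\nu+d)(1/p'-1/2)\big]>0 .
\]
So the middle entry in \eqref{three} decreases geometrically in $j$, apart from a power of $\tau_j$. Let $\tau_j=1+(j-j_0)_+$. At $j=j_0$ the first two entries are of order $2^{-2j_0s}$. Using the first entry for $j\le j_0$ and the second for $j>j_0$, we bound the sum by $C2^{-2j_0s}$. For $\tau_j=\ln N$, the same computation applies with $N/\ln N$ in place of $N$. Taking $l_0=l^*$ proves (i).

We also record a bound for $p<2$, $\tau_j=\ln N$ and any $s$. The first entry in \eqref{three} increases in $j$, the third decreases, and the middle one is monotone. The middle entry has the order of the first at $2^j\asymp(N/\ln N)^{1/(2s+2\nu+d)}$. It has the order of the third at the higher level $2^j\asymp(N/\ln N)^{1/(2s^*+2\nu)}$. So at every level the minimum is at most a constant times the larger of these two values. There are $O(\ln N)$ levels, and hence
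\begin{equation}\label{oracle}
\sum_{j\le J}\sum_k\min\{\beta_{jk}^2,\lambda^2(j)\}\le C(\ln N)^2R_N(\nu,\nu).
\end{equation}

\smallskip\noindent
{\bf Part (ii).} Here $p<2$ and $s'=s^*$. There are $O(N)$ constraints in \eqref{fsharp}. By Lemma \ref{lem:dev} with $c_0\rho\ge2$, the true $f$ satisfies all of them with probability at least $1-C/N$. The complementary event contributes $O(1/N)$ to the risk, because the ball is bounded in $L^2$.

Suppose that $f$ satisfies \eqref{fsharp}. Then $\Delta=f^\sharp-f$ lies in $B^s_{p,q}(2A)$. Write $\Delta=u+v$, where $u=\sum u_\omega\psi_\omega$ collects the levels $j_0<j\le J'$. The first group of constraints and \eqref{level} give
\begin{equation}\label{v}
\|v\|^2\le C2^{j_0(2\nu^*+d)}\frac{\ln N}N+C2^{-2J's^*}\le C\ln N\;R_N(\nu^*,\nu_1).
\end{equation}
By \eqref{meyer} and H\"older's inequality,
\begin{equation}\label{u1}
\|u\|_1\le C\sum_{j>j_0}2^{-jd/2}\,2^{jd(1-1/p)}\,2^{-js^*}\le C2^{-j_0s}.
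\end{equation}
By \eqref{oracle} with $\nu_1$ in place of $\nu$,
\begin{equation}\label{Theta}
\Theta^2:=\sum_\omega\min\{u_\omega^2,\mu^2(j)\}\le C(\ln N)^2R_N(\nu_1,\nu_1)\le C(\ln N)^2R_N(\nu^*,\nu_1).
\end{equation}
Split $u=u'+u''$, where $u'$ keeps the coefficients with $|u_\omega|>\mu(j)$. The second group of constraints gives $|\MM(\Delta,\psi_\omega)|\le2\mu(j)$. By the Cauchy--Schwarz inequality, $|\MM(\Delta,u')|\le2\Theta\|u\|$. Also $\|u''\|\le\Theta$. Since $\MM$ is bounded,
\[
\MM(u,u)=\MM(\Delta,u')+\MM(\Delta,u'')-\MM(v,u)\le C(\Theta+\|v\|)\|\Delta\| .
\]
For large $N$, Lemma \ref{lem:sparse} applies to $u$ with $j=J'$. As $\|\Delta\|^2=\|u\|^2+\|v\|^2$, we obtain
\[
\|\Delta\|^2\le C\big(\Theta^2+\|v\|^2+(\ln N)^8\|u\|_1^2\big).
\]
Now \eqref{v}, \eqref{u1} and \eqref{Theta} prove (ii).

\smallskip\noindent
{\bf Part (iii).} Let ${\bf r}\ge2$. We apply the vector form of the lemmas to the gaps of the designs. Take $l_0={\bf r}$ and $b={\bf r}-1$. Let $\gamma_1,\dots,\gamma_b$ be the standard basis rows, and let $\gamma_{\bf r}=-(1,\dots,1)$. Replace $\tilde g_l(m)$ by $1/\tilde g_l(-m)$. These multipliers have the same phases as $\tilde g_l(m)$ and satisfy A.3 with exponents $-\nu_l$. Replace $O_l$ by $\TT^d\setminus F_l$. These sets are open and nonempty, and their total volume is ${\bf r}-\sum_l|F_l|>b$. By Lemma \ref{lem:generic} this system is stable, so $(*)$ applies to it.

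The set $\TT^d\setminus F_1$ is a nonempty proper open subset of a connected space, so it is not compact. It therefore supports a nonzero smooth function $\varphi$ that vanishes on $S_1^{3\delta}$. After scaling $\varphi$, apply $(*)$ with $M=1$ and $\eta_m=\tilde\varphi(-m)\gamma_1/\tilde g_1(-m)$. Then replace $u_1$ by $u_1-\varphi$. We obtain continuous functions $u_l$, compactly supported in $\TT^d\setminus F_l$, with $u_1\ne0$ and
\[
\sum_l\frac{\tilde u_l(m)}{\tilde g_l(m)}\,\gamma_l=0\qquad\text{for all }m .
\]
Thus the ratio $\tilde u_l(m)/\tilde g_l(m)$ does not depend on $l$. It defines a nonzero distribution $f_0$ with $g_l*f_0=u_l$ for every $l$. For ${\bf r}=1$, simply solve $g_1*f_0=\varphi$ with a nonzero smooth $\varphi$ supported outside $F_1$.

Pass to a nonzero real or imaginary part of $f_0$, and convolve with a sufficiently narrow smooth probability density. The result is the required function. A small multiple of it lies in $B^s_{p,q}(A)$ and gives the data the same law as $f=0$. $\Box$

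\medskip\noindent
{\bf Proof of Theorem \ref{th:classical}.} Choose nonempty compact sets $S_l\subset O_l$, $l\le l^\circ$, that cover $\TT^d$. Fix $L$, and let $u$ have frequencies in $|m-n|\le L$. Since the kernels are classical,
\[
\br n^{\nu_l}\|g_l*u-\tilde g_l(n)u\|=o(1)\|u\|\qquad\text{as }|n|\to\infty .
\]
Hence $\liminf_n\kappa(n,L)\ge K^{-1}$ for every $L$, and \eqref{stable} holds with $L_n$ constant. The upper bounds now follow from \eqref{risk}--\eqref{oracle} with $\nu=\nu^\circ$.

For the lower bound, take a cube at distance at least $3\delta>0$ from $F_1\cup\dots\cup F_{l^\circ-1}$. For large $j$, at least $c2^{jd}$ wavelets of level $j$ are centered in it. Meyer wavelets decay faster than any power, so these wavelets have $L^2(F_l^{2\delta})$-norm $O(2^{-ja})$ for every $a$ and all $l<l^\circ$.

Let $\phi$ be smooth, equal to one near the origin, and supported in $|t|\le\delta$. The distribution $\phi g_l$ has bounded Fourier coefficients, and on $F_l$ its convolution with $\psi_\omega$ depends only on the restriction of $\psi_\omega$ to $F_l^{2\delta}$. The function $(1-\phi)g_l$ is smooth, so by \eqref{meyer} its convolution with $\psi_\omega$ is $O(2^{-ja})$. Hence $\|g_l*\psi_\omega\|_{L^2(F_l)}=O(2^{-ja})$ for every $a$ and all $l<l^\circ$. On the span $\mathcal V$ of these wavelets we therefore have
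\[
\|g_l*u\|_{L^2(F_l)}\le C2^{-j\nu^\circ}\|u\|\qquad\text{for all }l\le{\bf r}.
\]
The sparse case of Theorem \ref{th:lower}, applied to these wavelets, and \eqref{space} with $M=2^{j+1}$ give $\RR_N\ge cR_N(\nu^\circ,\nu^\circ)$. If $\bigcup_lF_l\ne\TT^d$, the same argument applies with an arbitrarily large number in place of $\nu^\circ$. $\Box$

\end{document}
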